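# Minimax Regret for Locally Private Linear Mixture Markov Decision Processes at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of learning linear mixture Markov decision processes (MDPs) under local differential privacy (LDP). Let $d$ be the feature dimension, $H$ the planning horizon and $T$ the number of interactions. For every $\varepsilon>0$ and all $T$ above an explicit polynomial threshold, the rate is
$$\tilde\Theta\Big(dH\sqrt T+(dH)^{3/2}\sqrt{T/\min\{\varepsilon,\varepsilon^2\}}\Big).$$
The upper bound is attained under pure $\varepsilon$-LDP and improves the $\tilde O(d^{5/4}H^{7/4}T^{3/4}/\sqrt\varepsilon)$ bound of Liao, He and Gu (2021). The lower bound also covers $(\varepsilon,\delta)$-LDP with small $\delta$. We obtain the minimax rate for time-homogeneous MDPs as well. With bounded total reward, it depends on $H$ at most logarithmically. Finally, for parameters of bounded norm, we show that the optimal power of $d$ drops from $3/2$ to $1$ when the initial state is fixed.

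## 1 Introduction

In many applications of reinforcement learning (RL), an episode is one person's interaction with a service, and its states and actions are confidential. Local differential privacy (Kasiviswanathan et al., 2011; Duchi et al., 2018) protects these data without a trusted server. Each user runs the current policy and returns only a randomized message.

Liao, He and Gu (2021) studied this constraint for linear mixture MDPs, whose transition kernels are linear in a known feature map. By perturbing the statistics of a ridge regression, they obtained regret $\tilde O(d^{5/4}H^{7/4}T^{3/4}/\sqrt\varepsilon)$ under $(\varepsilon,\delta)$-LDP. Their lower bound is of order $dH\sqrt T/\varepsilon$ for small $\varepsilon$ and decays exponentially for large $\varepsilon$. The two bounds differ in every parameter.

Later work on contextual bandits showed that $\sqrt T$ regret is compatible with LDP (Li et al., 2024; Chen and Rakhlin, 2025; Chen et al., 2025). Those results do not say what it costs to protect a whole trajectory, or how the regret approaches its non-private value as $\varepsilon$ grows. This leads to the question:

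<p align="center"><i>How does the optimal regret of locally private RL depend jointly on the dimension, the horizon and the privacy level?</i></p>

We answer it for MDPs that cycle through $L\le H$ transition kernels and have values at most $R\le H$. The model of Liao et al. is the case $L=R=H$, and $L=1$ is the time-homogeneous model. Let $K=T/H$ be the number of episodes and let $\psi=\min\{\varepsilon,\varepsilon^2\}$. Our contributions are the following.

- We give an $\varepsilon$-LDP algorithm whose regret, for all $K$ and all $\varepsilon>0$, is
$$\tilde O\Big(R\,d\sqrt{LK}+R\,d^{3/2}L\sqrt{K/\psi}\Big).\tag{1}$$
- We prove that (1) is optimal up to logarithms in $d,L,R,K$ and $\varepsilon$ simultaneously, once $K\ge (dL)^3/\min\{1,\varepsilon^2\}$. Thus the price of privacy is governed by the number $dL$ of unknown parameters, and not by the length of the trajectory. Up to logarithms, the price vanishes exactly when $\varepsilon\ge dL$.
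- The lower bound lets an adversary choose the initial states, as the protocol of Liao et al. does. We show that this is essential. For a fixed initial state and parameters of bounded norm, a second algorithm has regret linear in $d$, and this power is optimal.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tuples of matrices. We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Theta$ hide logarithms. A random variable $X$ is $s$-sub-Gaussian if $\mathbb Ee^{tX}\le e^{t^2s^2/2}$ for all real $t$.

## 2 Related Work

**Reinforcement Learning with Linear Function Approximation.** Optimistic value-targeted regression for linear mixture MDPs is due to Jia et al. (2020) and Ayoub et al. (2020). Without privacy, Zhou, Gu and Szepesvári (2021) obtained the nearly minimax rate $dH\sqrt T$ for $d\ge H$ and large $T$. Zhou and Gu (2022) obtained $\tilde O(d\sqrt K+d^2)$ for homogeneous MDPs with total reward at most one. These rates correspond to the first term of (1).

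**Differentially Private Bandits.** For linear contextual bandits under LDP, Zheng et al. (2020) proved $T^{3/4}$ regret. Li et al. (2024) reached $\sqrt T$ with a factor exponential in $d$. Chen and Rakhlin (2025) proved $\tilde O(\sqrt{d^3T}/\varepsilon)$ with an exponential-time method. Chen et al. (2025) proved $\tilde O(\sqrt{d^5T}/\varepsilon)$ efficiently for i.i.d. contexts.

The last paper is closest to our algorithm. It divides each feature by its norm in a learned geometry, an idea that we borrow. Related weights appear in robust bandits (He et al., 2022) and under joint privacy (Zhou, 2026).

**Differentially Private RL.** The best published LDP bounds that we know for linear mixture MDPs have order $T^{3/4}$ (Liao et al., 2021; Luyo et al., 2021). Garcelon et al. (2021) and Richard (2026) treat tabular MDPs, with mechanisms fixed in advance. Our mechanism changes between episodes, as does that of Liao et al. Function approximation under the weaker requirement of joint privacy is studied by Zhou (2022) and He and Zhou (2026).

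## 3 Preliminaries

### 3.1 Markov Decision Processes

**Episodic MDPs.** An MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H$, known rewards $r_h(s,a)\in[0,1]$ and unknown kernels $\mathbb P_h$. We write $V_h^\pi$ for the value of a policy $\pi$ from stage $h$, and $V^*_h,Q_h^*$ for the optimal values. If episode $k$ starts at $s_1^k$ and uses the policy $\pi_k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

**Linear function approximation.** For a known map $\phi(s'|s,a)\in\mathbb R^d$, put $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$. Given $L\in[H]$, let $\ell(h)\in[L]$ be congruent to $h$ modulo $L$.

**Definition 3.1.** Let $B\ge1$ and $0<R\le H$. An MDP belongs to $\mathfrak M(d,H,L,R,B)$ if:

1. $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta^*_{\ell(h)}\rangle$ for vectors $\theta_1^*,\dots,\theta_L^*$ of norm at most $B$;
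2. $\|\phi_V(s,a)\|\le1$ for all $V:\mathcal S\to[0,1]$ and all $(s,a)$;
3. $V_h^*(s)\le R$ for all $h$ and $s$.

The learner knows these five parameters and $K$. Liao et al. (2021) study $\mathfrak M(d,H,H,H,\sqrt d)$.

### 3.2 Local Differential Privacy

In episode $k$, the server uses earlier messages and its own randomness to choose a policy $\pi_k$ and a mechanism $\mathcal M_k$. An adversary chooses $s_1^k$. The user runs $\pi_k$ and sends the output of $\mathcal M_k$ on the resulting trajectory.

In our upper bounds, the adversary may know the MDP, the entire past, $\pi_k$ and $\mathcal M_k$. In our lower bound, it uses only the MDP and the policies, mechanisms and messages of earlier episodes.

**Definition 3.2.** An algorithm is $(\varepsilon,\delta)$-LDP if every mechanism $\mathcal M$ that it uses satisfies
$$\Pr(\mathcal M(\tau)\in E)\le e^\varepsilon\Pr(\mathcal M(\tau')\in E)+\delta$$
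for all trajectories $\tau,\tau'$ and measurable sets $E$. It is $\varepsilon$-LDP if this holds with $\delta=0$.

We use a Gaussian form of the halfspace mechanism of Duchi et al. (2018), repeated when $\varepsilon>1$. Put $m=\lceil\varepsilon\rceil$ and $\gamma=\tanh(\varepsilon/(2m))$. Given an array $Y$ and a radius $\beta$, do the following independently for each $i\in[m]$. Draw a standard Gaussian array $\Gamma_i$ of the same shape as $Y$. Then draw $S_i\in\{\pm1\}$ with conditional mean $\gamma\min\{1,\|Y\|/\beta\}\operatorname{sign}\langle\Gamma_i,Y\rangle$. The output is
$$\mathsf{Priv}_\beta(Y)=\frac{\beta\sqrt{\pi/2}}{m\gamma}\sum_{i=1}^mS_i\Gamma_i .$$

**Lemma 3.3.** The mechanism $\mathsf{Priv}_\beta$ is $\varepsilon$-LDP. If $\|Y\|\le\beta$, then for every array $A$, the variable $\langle A,\mathsf{Priv}_\beta(Y)-Y\rangle$ is centered and $(8\beta\|A\|/\sqrt\psi)$-sub-Gaussian.

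## 4 Algorithms

In this section and Appendix B, rewards are divided by $R$, so that $V_h^*\le1$. For a failure probability $\alpha\in(0,1)$, set
$$\iota=\log(13Bd^2HK/\alpha),\qquad \beta=5\lceil\log_2K\rceil+5,\qquad\sigma=8\beta/\sqrt\psi,\qquad\zeta=d\sigma^2\iota .$$

**Algorithm 1.** For each $l\in[L]$, initialize $\theta_{1,l}=0$, $W_{1,l}=I/(2B)$ and $A_{1,l}=8K\zeta+4\beta^2$. For $k=1,\dots,K$, perform the following steps.

*User $k$:*

1. Set $V_{k,H+1}=0$. For $h=H,\dots,1$, with $l=\ell(h)$, compute
$$Q_{k,h}=\operatorname{clip}_{[0,1]}\Big(r_h+\langle\theta_{k,l},\phi_{V_{k,h+1}}\rangle+\|W_{k,l}^{-\top}\phi_{V_{k,h+1}}\|\Big),\qquad V_{k,h}=\max_aQ_{k,h}(\cdot,a).$$
2. Set $t_0=0$ and $Y=(Y_1,\dots,Y_L)=0$, where $Y_l\in\mathbb R^{d\times(d+1)}$.
3. For $h=1,\dots,H$, with $l=\ell(h)$, play a greedy action $a_h$ and observe $s_{h+1}$. Put
$$x_h=\phi_{V_{k,h+1}}(s_h,a_h),\quad z_h=W_{k,l}^{-\top}x_h,\quad t_h=\min\{1,t_{h-1}+\|z_h\|\},\quad u_h=\frac{t_h-t_{h-1}}{\|z_h\|^2}z_h,$$
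with $u_h=0$ if $z_h=0$. If $\|Y\|\le\beta-3$, update
$$Y_l\leftarrow Y_l+u_h\big[z_h^\top,\ V_{k,h+1}(s_{h+1})-\langle x_h,\theta_{k,l}\rangle\big].$$
4. Send $\mathsf{Priv}_\beta(Y)$.

*Server:*

5. For each $l$, write block $l$ of the message as $\hat Y_{k,l}=[\hat M_{k,l},\hat b_{k,l}]$, where $\hat b_{k,l}$ is the last column. With $\eta_{k,l}=1/(25\iota\sqrt{A_{k,l}})$, set
$$W_{k+1,l}=(I+\eta_{k,l}\hat M_{k,l})W_{k,l},\qquad\theta_{k+1,l}=\theta_{k,l}+\eta_{k,l}W_{k+1,l}^{-1}\hat b_{k,l},$$
$$A_{k+1,l}=A_{k,l}+(\operatorname{tr}\hat M_{k,l})^2+\|\hat b_{k,l}\|^2 .$$

Ties are broken by a fixed rule. The message has a density, so all the matrices $W_{k,l}$ are almost surely invertible. Planning needs the same access to $\phi_V$ as the algorithm of Liao et al. The server uses $O(Ld^3)$ operations per episode.

**Comparison with related algorithms.** Liao et al. add noise to a Gram matrix and then need a regularizer of order $\sqrt k$ to dominate that noise. Algorithm 1 instead updates a matrix $W$, not necessarily symmetric, by multiplication. The scaled error $W(\theta^*-\theta)$ is then a martingale as long as the confidence sets are valid, and the drift of $\log|\det W|$ pays for the exploration bonuses. Unlike the method of Chen et al. (2025), this needs no batches of identically distributed data.

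Two further features give the optimal dependence on $H$, $L$ and $\varepsilon$. First, the user stops recording when the bonuses add up to one. A total-variance argument in the style of Azar et al. (2017) then shows that the statistic of the *whole trajectory* has norm $O(\log K)$. Second, the step sizes adapt, as in AdaGrad, to the way this variance is divided among the $L$ kernels.

**A variant for a fixed initial state.** Suppose that every episode starts at a known state $s_1$. The server can then be optimistic about one entire model, as in Jiang et al. (2017), and only *average* Bellman errors matter.

Let $\Theta$ be the compact set of vectors of norm at most $B$ that define a valid kernel. For $\vartheta\in\Theta^H$, let $V^\vartheta_{H+1}=0$ and
$$V_h^\vartheta(s)=\min\Big\{1,\max_a\big[r_h(s,a)+\langle\vartheta_h,\phi_{V^\vartheta_{h+1}}(s,a)\rangle\big]\Big\}.$$
These values are continuous in $\vartheta$. For $\theta\in\Theta$, write $\tilde\theta=(\theta,-1)/(3B)$, so that $\|\tilde\theta\|\le1/2$. Put $\varsigma=\sqrt{2+128H/\psi}$ and $\rho=1/(6\varsigma\sqrt{K\iota})$.

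**Algorithm 2.** Initialize $U_{1,h}=I_{d+1}$ for $h\in[H]$. In episode $k$:

1. The server picks $\vartheta_k$ maximizing $V_1^\vartheta(s_1)$ over all $\vartheta\in\Theta^H$ with $\|U_{k,h}\tilde\vartheta_h\|\le1$ for every $h$. If there is no such $\vartheta$, it stops learning and uses an arbitrary policy from then on.
2. With $V_{k,h}=V_h^{\vartheta_k}$, the user plays the actions attaining the inner maximum above. The user forms $\bar x_h=(\phi_{V_{k,h+1}}(s_h,a_h),V_{k,h+1}(s_{h+1}))$ and sends $(\hat x_{k,h})_h=\mathsf{Priv}_{\sqrt{2H}}((\bar x_h)_h)$.
3. The server sets $U_{k+1,h}=U_{k,h}(I+\rho\,\tilde\vartheta_{k,h}\hat x_{k,h}^\top)$.

We do not claim that the maximization in step 1 is computationally efficient.

## 5 Main Results

We state the guarantees here and prove them in the appendix.

### 5.1 Privacy Guarantees

**Theorem 5.1.** Algorithms 1 and 2 are $\varepsilon$-LDP.

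### 5.2 Regret Upper Bounds

**Theorem 5.2.** Let $\varepsilon>0$ and $K\ge1$. For every MDP in $\mathfrak M(d,H,L,R,B)$ and every adversary, with probability at least $1-\alpha$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le C\iota^{7/2}R\Big(d\sqrt{LK}+d^{3/2}L\sqrt{K/\psi}\Big).$$

**Remark 5.3.** For $L=R=H$ and $\varepsilon\le1$, this is $\tilde O((dH)^{3/2}\sqrt T/\varepsilon)$. Its geometric mean with the trivial bound $T$ is $\tilde O((dHT)^{3/4}/\sqrt\varepsilon)$. Up to logarithms, Theorem 5.2 therefore improves the bound of Liao et al. by a factor of at least $\sqrt d\,H$ for every $T$. For $L=R=1$, it gives the horizon-free bound $\tilde O(d\sqrt K+d^{3/2}\sqrt{K/\psi})$.

**Theorem 5.4.** In the setting of Theorem 5.2, suppose that the initial state is fixed and known. With probability at least $1-\alpha$, Algorithm 2 satisfies
$$\mathrm{Regret}(K)\le C\iota^{3/2}BR\,dH\sqrt{K(1+H/\psi)} .$$

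### 5.3 Regret Lower Bounds

In our main hard instance, the initial state is a list of candidate parameters, and the agent must pick one. One entry is the true parameter. The others are drawn from its current posterior distribution, so even the user cannot tell which entry is correct. A private message about a long list carries little information about that entry.

The difficulty is that the posterior changes with the algorithm and can become irregular. We keep it sub-Gaussian by conditioning on additional facts about the parameter. This adapts the "clean protocols" of Girish et al. (2023) from communication complexity.

**Theorem 5.5.** There is an absolute constant $c_1>0$ with the following property. Let $d\ge2$, $H\ge3$, $B\ge\sqrt2$, $\varepsilon>0$, $K\ge(dL)^3/\min\{1,\varepsilon^2\}$ and $\delta\le1/(2000K)$. For every $(\varepsilon,\delta)$-LDP algorithm:

(a) There is a finite MDP in $\mathfrak M(d,H,L,R,B)$ with a fixed initial state such that
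$$\mathbb E\,\mathrm{Regret}(K)\ge c_1R\Big(d\sqrt{LK}+dL\sqrt{K/\psi}\Big).$$

(b) There are a finite MDP in $\mathfrak M(d,H,L,R,B)$ and an adversary such that
$$\mathbb E\,\mathrm{Regret}(K)\ge c_1R\,d^{3/2}L\sqrt{\frac{K}{\psi\log K}} .$$

Taking the larger of these two bounds, and $\alpha=1/K$ in Theorem 5.2, gives the characterization.

**Corollary 5.6.** Under the conditions of Theorem 5.5, the minimax expected regret under $(\varepsilon,\delta)$-LDP is
$$\tilde\Theta\bigg(R\,d\sqrt{LK}\cdot\sqrt{1+\frac{dL}{\min\{\varepsilon,\varepsilon^2\}}}\bigg).$$

**Remark 5.7.** The factor $dL/\min\{\varepsilon,\varepsilon^2\}$ is also the loss of sample size in locally private estimation of a $dL$-dimensional mean (Duchi and Rogers, 2019; Barnes et al., 2020). For $L=R=H$ and $\varepsilon\le1$, part (a) exceeds the lower bound of Liao et al. by a factor of order $\sqrt H$, and part (b) by a factor of order $\sqrt{dH/\log K}$.

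**Remark 5.8.** For $L=H$, Theorem 5.4 matches part (a) within a factor $\tilde O(B\sqrt H)$. The instances in part (b) have $B=\sqrt2$. Hence, for bounded $B$, $H$ and $\varepsilon$, the optimal power of $d$ is $1$ with a fixed initial state and $3/2$ with adaptive initial states.

## 6 Conclusion and Future Work

We have characterized the regret of locally private learning in linear mixture MDPs with adversarial initial states. The result covers all privacy levels and both homogeneous and inhomogeneous transitions.

Two questions remain. For a fixed initial state and $L=H$, our upper and lower bounds differ by a factor $\tilde O(\min\{\sqrt d,B\sqrt H\})$. Also, the lower bound can require more episodes than are needed for (1) to become nontrivial, and we have not determined the rate in the intervening range.

## A Proof of the Privacy Guarantee

**Proof of Lemma 3.3.** The law of $(\Gamma_i)_i$ does not depend on $Y$. Given these arrays, each $S_i$ takes each value with probability between $(1-\gamma)/2$ and $(1+\gamma)/2$. The ratio of these numbers is $e^{\varepsilon/m}$. Hence $(\Gamma_i,S_i)_{i\le m}$ is $\varepsilon$-LDP, and so is any function of it.

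For $Y\neq0$, we have $\mathbb E[\Gamma_i\operatorname{sign}\langle\Gamma_i,Y\rangle]=\sqrt{2/\pi}\,Y/\|Y\|$. The output is therefore unbiased when $\|Y\|\le\beta$, the case $Y=0$ being immediate.

Let $X$ be one of the $m$ summands of $\langle A,\mathsf{Priv}_\beta(Y)\rangle$, and let $X'$ be an independent copy. Then $|X|$ is the absolute value of a centered Gaussian with standard deviation $s=\beta\sqrt{\pi/2}\,\|A\|/(m\gamma)$. By Jensen's inequality and the convexity of $\cosh$,
$$\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb E\cosh(t(X-X'))\le\mathbb E\cosh(2tX)=e^{2t^2s^2}.$$
The sum thus has variance proxy $4ms^2=2\pi\beta^2\|A\|^2/(m\gamma^2)$. Finally, $\gamma\ge0.46\,\varepsilon/m$ and $\varepsilon^2/m\ge\psi/2$. Hence $m\gamma^2\ge\psi/10$, and the proxy is at most $64\beta^2\|A\|^2/\psi$. ∎

**Proof of Theorem 5.1.** Each user sends one output of $\mathsf{Priv}$. Its privacy holds for arbitrary inputs. ∎

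## B Proofs of Regret Upper Bounds

Let $\mathbb E_k$ condition on everything up to and including the choice of $s_1^k$. In Algorithm 1, let $Y_{k,l}=[M_{k,l},b_{k,l}]$ be the final value of $Y_l$ in episode $k$. Define
$$e_{k,l}=W_{k,l}(\theta_l^*-\theta_{k,l}),\qquad\bar e_{k,l}=(e_{k,l},-1),\qquad J_k=\mathbf 1\{\|e_{j,l}\|\le1\text{ for all }j\le k,\ l\in[L]\}.$$
We have $\|e_{1,l}\|\le1/2$. The server's update gives the identity
$$e_{k+1,l}=(I+\eta_{k,l}\hat M_{k,l})e_{k,l}-\eta_{k,l}\hat b_{k,l}=e_{k,l}+\eta_{k,l}\hat Y_{k,l}\bar e_{k,l}.\tag{2}$$

### B.1 Analysis of One Episode

**Lemma B.1.** If $J_k=1$, then:

(a) $\sum_l\|Y_{k,l}\|^2\le\beta^2$, $\ M_{k,l}\succeq0$, $\ \sum_l\operatorname{tr}M_{k,l}\le1$, and $\|M_{k,l}W_{k,l}\|\le H$;

(b) $\mathbb E_k[Y_{k,l}\bar e_{k,l}]=0$;

(c) $V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\le3\,\mathbb E_k\sum_l\operatorname{tr}M_{k,l}+3/K$.

**Proof.** Let $\mathcal G_h$ be the history up to $s_h$. It determines $a_h,z_h,t_h,u_h$ and whether the update at stage $h$ is performed. Write
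$$v_h=V_{k,h}(s_h),\qquad p_h=\mathbb E[v_{h+1}|\mathcal G_h],\qquad\xi_h=v_{h+1}-p_h,\qquad\chi_h=\mathbf 1\{t_h<1\}.$$
The sequence $\chi_h$ is nonincreasing, and the definitions give
$$\langle u_h,z_h\rangle=\|u_h\|\|z_h\|=t_h-t_{h-1},\qquad\|u_h\|\le\chi_{h-1},\qquad\sum_h\chi_h\|z_h\|\le t_H\le1 .$$

With $l=\ell(h)$, we have $p_h-\langle x_h,\theta_{k,l}\rangle=\langle z_h,e_{k,l}\rangle$. A performed update at stage $h$ therefore adds
$$u_h[z_h^\top,\langle z_h,e_{k,l}\rangle]+u_h[0,\xi_h].\tag{3}$$
The first term has norm at most $\sqrt2(t_h-t_{h-1})$, and the second has norm at most $1$. Each update thus has norm less than $3$, so $\|Y\|\le\beta$ throughout. Moreover, $u_hz_h^\top$ is positive semidefinite with trace $t_h-t_{h-1}$, and $u_hz_h^\top W_{k,l}=u_hx_h^\top$ has norm at most $1$. This proves (a).

Multiplying (3) by $\bar e_{k,l}$ gives $-u_h\xi_h$, which is centered given $\mathcal G_h$. This proves (b). We prove (c) in three steps.

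*Step 1: optimism.* For every $x$, we have $|\langle x,\theta_l^*-\theta_{k,l}\rangle|\le\|W_{k,l}^{-\top}x\|$. Since $Q_h^*\le1$, backward induction gives $Q_{k,h}\ge Q_h^*$. The same inequality gives
$$v_h\le r_h(s_h,a_h)+p_h+2\|z_h\|.\tag{4}$$
Let $g_h=v_h-V_h^{\pi_k}(s_h)\in[0,1]$. By (4) and the Bellman equation, $g_h\le2\|z_h\|+\mathbb E[g_{h+1}|\mathcal G_h]$. Consequently
$$\chi_{h-1}g_h\le(\chi_{h-1}-\chi_h)+2\chi_h\|z_h\|+\mathbb E[\chi_hg_{h+1}|\mathcal G_h].$$
Summing over $h$ and taking expectations yields
$$V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\le g_1\le\mathbb E_k[\mathbf 1\{t_H=1\}+2t_H]\le3\,\mathbb E_kt_H.\tag{5}$$

*Step 2: total variance.* Since $v_h,p_h\in[0,1]$, inequality (4) implies $v_h^2-p_h^2\le2r_h(s_h,a_h)+4\|z_h\|$. Hence
$$\mathbb E[\xi_h^2|\mathcal G_h]\le\mathbb E[v_{h+1}^2-v_h^2|\mathcal G_h]+2r_h(s_h,a_h)+4\|z_h\|.$$
Multiply by $\chi_h$, sum over $h\ge j$ and condition on $\mathcal G_j$. The first terms telescope to at most $1$. The rewards contribute at most $2$, because $V_j^*\le1$. The last terms contribute at most $4$. Replacing $\chi_h$ by $\chi_{h-1}$ on the left adds at most $1$. Thus
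$$\mathbb E\Big[\sum_{h\ge j}\|u_h\|^2\xi_h^2\,\Big|\,\mathcal G_j\Big]\le8\qquad\text{for every }j.\tag{6}$$

*Step 3: updates are rarely skipped.* Let $P_h\in\mathbb R^{dL}$ be the sum over $j\le h$ of the vectors $u_j\xi_j$, each placed in block $\ell(j)$. This is a martingale with increments of norm at most $1$.

By (6) and Doob's inequality, after any stopping time it moves a distance of at least $4$ with conditional probability at most $8/16$. When it first does so, it has moved less than $5$. Repeating this argument $i$ times shows that $\max_h\|P_h\|\ge5i$ has probability at most $2^{-i}$.

Take $i=\lceil\log_2K\rceil$. By (3), outside an event of probability at most $1/K$, the running value of $\|Y\|$ stays below $5i+\sqrt2<\beta-3$. In that case no update is skipped, and $\sum_l\operatorname{tr}M_{k,l}=t_H$. Together with (5), this proves (c). ∎

### B.2 Proof of Theorem 5.2

We may assume $K\ge\max\{d,L\}$, since otherwise $d\sqrt{LK}\ge K$ and the claim is trivial. We drop the index $l$ when working with a single block.

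For a block $[M,b]$, put $q([M,b])=(\operatorname{tr}M)^2+\|b\|^2$. The function $\sqrt q$ is a seminorm. When $J_k=1$, Lemma B.1(a) gives
$$\|Y_{k,l}\|^2\le q(Y_{k,l}),\qquad \sum_lq(Y_{k,l})\le2\beta^2 .$$

Let $\Xi_k=\hat Y_k-Y_k$. Apply Lemma 3.3 to the entries of $\Xi_k$, to $\operatorname{tr}(\hat M_k-M_k)$ and to the coordinates of $\Xi_k\bar e_k$. These are at most $4d^2$ linear forms per episode and block. By a union bound, there is an event $\mathcal E$ of probability at least $1-8d^2KLe^{-\iota}$ on which, for all blocks and all $k$ with $J_k=1$,
$$q(\Xi_k)\le4\zeta,\qquad\|\hat M_k-M_k\|^2\le2d\zeta,\qquad\|\Xi_k\bar e_k\|^2\le4\zeta.\tag{7}$$

The step sizes are predictable and nonincreasing. The choice of $A_1$ gives
$$\eta_k\beta\le\frac1{50\iota},\qquad\eta_k^2\zeta\le\frac1{5000K\iota^2}.\tag{8}$$

On $\mathcal E$, if $J_k=1$ then $q(\hat Y_k)\le4\beta^2+8\zeta\le A_1$. Since $x\le2\log(1+x)$ on $[0,1]$, it follows that $\sum_kJ_kq(\hat Y_k)/A_k\le2\log(K+1)\le2\iota$. Also $\|Y_k\|^2\le2q(\hat Y_k)+8\zeta$. Therefore, on $\mathcal E$,
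$$\sum_kJ_k\eta_k^2\|Y_k\|^2\le\frac{4\iota+1}{625\iota^2}\le\frac1{125\iota}.\tag{9}$$

**Lemma B.2.** Outside an event of probability at most $2Le^{-\iota}$, the event $\mathcal E$ implies $J_K=1$.

**Proof.** Fix a block, and put
$$X_k=2J_k\eta_k\langle e_k,Y_k\bar e_k\rangle,\qquad X_k'=2J_k\eta_k\langle e_k,\Xi_k\bar e_k\rangle.$$
If $J_n=1$, then (2) gives
$$\|e_{n+1}\|^2=\|e_1\|^2+\sum_{k\le n}\big(X_k+X_k'+\eta_k^2\|\hat Y_k\bar e_k\|^2\big).$$
We bound the three sums on $\mathcal E$, simultaneously for all $n$.

By Lemma B.1(b), $X_k$ is conditionally centered. Also $X_k^2\le8J_k\eta_k^2\|Y_k\|^2$, and $|X_k|\le1/(8\iota)$ by (8). Lemma D.1(ii) with $\lambda=4\iota$, together with (9), gives $\sum_{k\le n}X_k\le32/125+1/4<0.51$.

The variable $X_k'$ is conditionally $(2\sqrt2\,\eta_1\sigma)$-sub-Gaussian. Lemma D.1(i) and (8) give $\sum_{k\le n}X_k'\le4\eta_1\sqrt{K\zeta}<0.06$.

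By (7), $\|\hat Y_k\bar e_k\|^2\le4\|Y_k\|^2+8\zeta$. By (8) and (9), the third sum is less than $0.04$.

Since $\|e_1\|^2\le0.25$, we obtain $\|e_{n+1}\|<1$. A union bound over the blocks and induction on $n$ finish the proof. ∎

**Lemma B.3.** Outside an event of probability at most $2Le^{-\iota}$, the event $\mathcal E\cap\{J_K=1\}$ implies $\sum_k\eta_{k,l}\operatorname{tr}M_{k,l}\le3d\iota$ for every $l$.

**Proof.** Fix a block. We bound
$$\log|\det(2BW_{K+1})|=\sum_k\log|\det(I+\eta_k\hat M_k)|$$
from both sides.

By (7), $\|\hat M_k\|^2\le2\|Y_k\|^2+4d\zeta$. Using (8), (9) and $K\ge d$, we get $\|\eta_k\hat M_k\|\le1/2$ and $\sum_k\|\eta_k\hat M_k\|^2\le d$. Lemma D.1(i) gives
$$\sum_kJ_k\eta_k\operatorname{tr}(M_k-\hat M_k)\le\eta_1\sqrt{2K\zeta}\le1 .$$
Lemma D.2 now yields
$$\log|\det(2BW_{K+1})|\ge\sum_k\eta_k\operatorname{tr}M_k-d-1.\tag{10}$$

For the other direction, suppose that $J_k=1$. Given the trajectory, $(\hat M_k-M_k)W_k$ is centered, and by Lemma 3.3 its expected squared norm is at most $d\sigma^2\|W_k\|^2$. Also $\|\eta_kM_kW_k\|\le H$ and $\eta_k^2d\sigma^2\le1/K$. Hence
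$$\mathbb E_k\|W_{k+1}\|^2\le(\|W_k\|+H)^2+\|W_k\|^2/K\le(1+2/K)\|W_k\|^2+2KH^2 .$$
Since $J_k$ is nonincreasing, iteration gives
$$\mathbb E\big[J_K\|2BW_{K+1}\|^2/d\big]\le e^2(1+8B^2K^2H^2)\le e^{2\iota}.$$
By Markov's inequality, the quantity inside the expectation is at most $e^{3\iota}$ with probability at least $1-e^{-\iota}$. The AM–GM inequality for the squared singular values then gives $\log|\det(2BW_{K+1})|\le3d\iota/2$. Combining this with (10) and $\iota\ge2$ proves the lemma. ∎

**Completion of the proof.** Apply Lemma D.1(iii) to the variables $J_k\sum_l\operatorname{tr}M_{k,l}\in[0,1]$. All the exceptional events together have probability at most $(8d^2KL+4L+1)e^{-\iota}\le\alpha$. Outside them, Lemma B.1(c) and Lemmas B.2 and B.3 give
$$\mathrm{Regret}(K)\le6\sum_{l}\sum_k\operatorname{tr}M_{k,l}+6\iota+3\le450\,d\iota^2\sum_l\sqrt{A_{K,l}}+6\iota+3,$$
where the second inequality uses $\eta_{k,l}\ge\eta_{K,l}$. By (7) and $K\ge L$,
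$$\sum_lA_{K,l}\le L(8K\zeta+4\beta^2)+K(4\beta^2+8L\zeta)\le16LK\zeta+8K\beta^2 .$$
The Cauchy–Schwarz inequality gives $\sum_l\sqrt{A_{K,l}}\le4L\sqrt{K\zeta}+3\beta\sqrt{LK}$. Substitute $\sqrt\zeta=8\beta\sqrt{d\iota/\psi}$ and $\beta\le C\iota$, and multiply by $R$ to restore the scale of the rewards. ∎

### B.3 Proof of Theorem 5.4

Fix a stage $h$, drop it from the notation, and write $\theta^*=\theta^*_{\ell(h)}$. Define
$$\omega_k=\rho\langle\hat x_k,\tilde\vartheta_k\rangle,\qquad\omega_k^*=\rho\langle\hat x_k,\tilde\theta^*\rangle,\qquad f_k=U_k\tilde\theta^*.$$
If the algorithm stops learning, set all later increments to zero. The linear mixture property gives $\mathbb E_k\omega_k^*=0$.

Let $u$ be a predictable unit vector. Since $\|\bar x_h\|\le\sqrt2$, Lemma 3.3 and Hoeffding's lemma show that $\langle u,\hat x_k-\mathbb E_k\hat x_k\rangle$ is conditionally $\varsigma$-sub-Gaussian. Hence $|\langle u,\hat x_k\rangle|\le3\varsigma\sqrt\iota$ with probability at least $1-2e^{-\iota}$. Apply this to the coordinate vectors and to the directions of $\tilde\vartheta_k$ and $\tilde\theta^*$. Outside an event of probability at most $2K(d+3)e^{-\iota}$, for all $k$,
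$$|\omega_k|,|\omega_k^*|\le\frac1{4\sqrt K},\qquad\rho\|\hat x_k\|\le\frac{\sqrt{d+1}}{2\sqrt K}.\tag{11}$$

*The true parameter remains feasible.* We have $f_{k+1}=f_k+\omega_k^*U_k\tilde\vartheta_k$ and $\|U_k\tilde\vartheta_k\|\le1$. Therefore
$$\|f_{k+1}\|^2\le\|f_k\|^2+2\omega_k^*\langle f_k,U_k\tilde\vartheta_k\rangle+(\omega_k^*)^2 .$$
The middle term, multiplied by $\mathbf 1\{\|f_k\|\le1\}$, is conditionally $\rho\varsigma$-sub-Gaussian. By Lemma D.1(i), its partial sums are at most $\sqrt2/6<1/4$. Induction gives $\|f_k\|^2\le1/4+1/4+1/16<1$ for all $k$.

*The determinant.* We have $\det U_{k+1}=(1+\omega_k)\det U_k$. The matrix $U_{k+1}-U_k$ has operator norm at most $\rho\|\hat x_k\|$. By (11), $U_{K+1}$ has operator norm at most $1+\sqrt{K(d+1)}/2\le e^\iota$. Since $\log(1+\omega)\ge\omega-\omega^2$ for $|\omega|\le1/2$,
$$\sum_k\omega_k\le(d+1)\iota+1/16 .$$
Lemma D.1(i) also gives $\sum_k(\mathbb E_k\omega_k-\omega_k)\le1/8$. Hence $\sum_k\mathbb E_k\omega_k\le3d\iota$.

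*The regret.* These conclusions hold for all stages with probability at least $1-H(2K(d+3)+2)e^{-\iota}\ge1-\alpha$. Feasibility of the true parameter gives $V_{k,1}(s_1)\ge V_1^*(s_1)$. Along the trajectory,
$$V_{k,h}(s_h)-r_h(s_h,a_h)-V_{k,h+1}(s_{h+1})\le3B\langle\bar x_h,\tilde\vartheta_{k,h}\rangle .$$
Sum over $h$, take conditional expectations and sum over $k$. We obtain
$$\mathrm{Regret}(K)\le\frac{3B}\rho\sum_h\sum_k\mathbb E_k\omega_{k,h}\le54\,BdH\varsigma\sqrt K\,\iota^{3/2}.$$
Multiplying by $R$ proves the theorem. ∎

## C Proofs of Regret Lower Bounds

### C.1 The Hard Instances

Let $n=d-1$, $L_0=\min\{L,\lfloor H/3\rfloor\}$, $D=nL_0$ and $\varepsilon_0=\min\{1,\varepsilon\}$. Then $n\ge d/2$ and $L_0\ge L/5$. The unknown parameter is $\mu=(\mu_1,\dots,\mu_{L_0})\in\{\pm1\}^D$, with blocks of length $n$. Let $c\in(0,1/4]$ be an absolute constant, fixed in Lemma C.2. No constant $C$ below depends on $c$.

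We use two families of MDPs. In both, the first action determines a guess $\hat\mu\in\{\pm1\}^D$ and a vector $w\in[-2,2]^D$.

- **Family (a).** There is one initial state. The actions are $a\in\{\pm1\}^D$, and $\hat\mu=w=a$. Put $\lambda=n\min\{1+\varepsilon,L_0\}$.
- **Family (b).** Let $N=\lceil e^{4\varepsilon}K/c^2\rceil$. The initial states are the lists $x=(x_1,\dots,x_N)$ of points of $\{\pm1\}^D$. The actions are $a\in[N]$, with $\hat\mu=x_a$ and $w=x_a-x_1$. Put $\lambda=\log N$.

In both cases $\lambda\ge1$. Define
$$\Delta=c\sqrt{\frac{D}{K\varepsilon_0^2\lambda}},\qquad b_l=\Delta\langle w_l,\mu_l\rangle .$$
The assumption on $K$ gives
$$\Delta D\sqrt\lambda\le c\le1/4,\qquad\sum_l|b_l|\le2\Delta D\le1/2.\tag{12}$$

The first transition leads deterministically to the state $(w,\varnothing)$. For $l\in[L_0]$, at stage $l+1$ the state $(w,y_{1:l-1})$ moves to $(w,y_{1:l})$, where the new sign $y_l\in\{\pm1\}$ has mean $b_l$. The states $(w,y)$ with $y\in\{\pm1\}^{L_0}$ are absorbing. They pay $(R/H)F(y)$ per step, where
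$$F(y)=\tfrac12+\tfrac12\sin\Big(L_0^{-1/2}\sum_ly_l\Big).$$
All other rewards are zero, and actions after the first have no effect.

We check Definition 3.1. Deterministic transitions have feature $(4/5,0)$. The transition that appends $y_l$ has feature
$$\big(2/5,\ 3y_lw_l/(10\sqrt n)\big).$$
All other features vanish. For $V$ with values in $[0,1]$, this gives $\|\phi_V\|^2\le16/25+9/25=1$.

The stages $2,\dots,L_0+1$ have distinct residues modulo $L$. We may therefore set
$$\theta^*_{\ell(l+1)}=\big(5/4,\ 5\Delta\sqrt n\,\mu_l/3\big),$$
and let any remaining parameter be $(5/4,0)$. Since $\Delta n\le1/4$, each parameter defines a valid kernel on all states and has squared norm at most $25/16+25/144<2$. Clearly $V_h^*\le R$.

**Lemma C.1.** Suppose that some available action has $\hat\mu=\mu$. Then the regret of an action with guess $\hat\mu$ is at least $R\Delta\|\mu-\hat\mu\|^2/(96\sqrt{L_0})$ and at most $R\Delta D/\sqrt{L_0}$.

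**Proof.** The value of an action is $R'G(b)$, where $G(b)=\mathbb EF(y)$ and $R'=R(H-L_0-1)/H\in[R/3,R]$. Put $\omega=L_0^{-1/2}$. Since $\mathbb Ee^{i\omega y_l}=\cos\omega+ib_l\sin\omega$,
$$\partial_lG(b)=\tfrac12\sin\omega\cdot\operatorname{Re}\prod_{j\ne l}(\cos\omega+ib_j\sin\omega).$$

Consider the convex set $\sum_j|b_j|\le1/2$. There the modulus of the product is at most $1$ and at least $(1-\omega^2/2)^{L_0}\ge1/2$. Its argument has absolute value at most $\frac12\tan1<1$. As $\cos1>1/2$ and $\omega/2\le\sin\omega\le\omega$, we get $\omega/16\le\partial_lG\le\omega/2$.

Replacing the guess $\hat\mu$ by $\mu$ increases each $b_l$ by $\Delta\|\mu_l-\hat\mu_l\|^2/2$. So the guess $\mu$ is optimal. Both bounds follow by integrating along the segment and using $\|\mu-\hat\mu\|^2\le4D$. ∎

### C.2 The Information in One Message

An episode is summarized by $\tau=(x,a,y)$, where $x$ is constant in family (a). Given $\tau$, the law of the later actions does not depend on $\mu$. Averaging over those actions turns the mechanism into a mechanism on $\tau$ with the same privacy parameters.

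Call a distribution $\nu$ on $\{\pm1\}^D$, with mean $\bar\mu$, *regular* if
$$\nu\big(\langle u,\mu-\bar\mu\rangle\ge t\big)\le e^{1-t^2/4}\qquad\text{for all unit vectors }u\text{ and all }t>0.\tag{13}$$
A *$\nu$-list for $\mu$* has $\mu$ in a uniformly random position and independent draws from $\nu$ in the other $N-1$ positions.

**Lemma C.2.** Let $\mu\sim\nu$ with $\nu$ regular. In family (b), let the initial state be a $\nu$-list for $\mu$. If $c$ is a small enough absolute constant, then for every policy and every $2\varepsilon$-LDP mechanism, the message $Z$ satisfies $I(\mu;Z)\le D/(8K)$.

**Proof.** Define a reference law $P_0$ for $\tau$ as follows. The list consists of $N$ independent draws from $\nu$, the action follows the policy, and $y$ consists of independent fair signs. The law of $\tau$ given $\mu$ has density $\Lambda_\mu\Pi_\mu$ with respect to $P_0$, where
$$\Pi_\mu=\prod_l(1+y_lb_l),\qquad\Lambda_\mu=\frac1{N\nu(\mu)}\sum_{i=1}^N\mathbf 1\{x_i=\mu\}.$$
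In family (a), we take $\Lambda_\mu=1$. We have $\mathbb E_\nu\Lambda_\mu=1$, and $\Pi_\mu\ge1/2$ by (12).

Let $p(z|\tau)$ be the densities of the mechanism with respect to a common measure. Put
$$p_0(z)=\mathbb E_0\,p(z|\tau),\qquad f_z(\tau)=p(z|\tau)/p_0(z)-1.$$
With $\kappa=e^{2\varepsilon}-1$ and $\kappa_0=\min\{\kappa,2\}\le7\varepsilon_0$, we have
$$\mathbb E_0f_z=0,\qquad|f_z|\le\kappa\le e^{2\varepsilon}\kappa_0,\qquad\mathbb E_0|f_z|\le\kappa_0 .$$
The marginal density of $Z$ is at least $p_0/2$. Bounding relative entropy by the $\chi^2$-divergence gives
$$I(\mu;Z)\le2\int\operatorname{Var}_{\mu\sim\nu}\big(\mathbb E_0[\Lambda_\mu\Pi_\mu f_z]\big)\,p_0(z)\,dz.\tag{14}$$

Write $\Pi_\mu=1+\Delta\langle g,\mu\rangle+\mathcal R_\mu$, where $g=(y_lw_l)_l\in\mathbb R^D$. Then
$$\mathbb E_0[\Lambda_\mu\Pi_\mu f_z]=\Delta\langle\mathbb E_0[f_zg],\mu\rangle+\mathbb E_0[f_z\mathcal R_\mu]+\mathbb E_0[(\Lambda_\mu-1)\Pi_\mu f_z].$$
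We bound the contributions of these three terms to (14).

*The linear term.* For a unit vector $u$,
$$|\mathbb E_0[f_z\langle u,g\rangle]|\le\kappa_0\int_0^\infty\min\big\{1,e^{2\varepsilon}P_0(|\langle u,g\rangle|>t)\big\}\,dt.\tag{15}$$

In family (a), Hoeffding's inequality for $y$ bounds the probability in (15) by $2e^{-t^2/(2n)}$. Also $|\langle u,g\rangle|\le\sqrt D$.

In family (b), for every fixed unit vector $u'$ we have $|\langle u',w\rangle|\le2\max_i|\langle u',x_i-\bar\mu\rangle|$. Thus (13) gives
$$P_0(|\langle u',w\rangle|>t)\le2eNe^{-t^2/16}.\tag{16}$$
Under $P_0$, the signs $y$ are independent of $w$. Conditioning on $y$ and taking $u'=(y_lu_l)_l$ gives the same tail bound for $\langle u,g\rangle$.

In both families, (15) is therefore at most $C\varepsilon_0\sqrt\lambda$. Hence $\|\mathbb E_0[f_zg]\|\le C\varepsilon_0\sqrt\lambda$. By (13), the covariance of $\nu$ has operator norm at most $C$. The linear term thus has variance at most $C\varepsilon_0^2\lambda\Delta^2$.

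*The remainder.* Fix $\mu$. Since $\mathbb E_0\mathcal R_\mu=0$, we have $\mathbb E_0[f_z\mathcal R_\mu]=\mathbb E_0[\mathcal R_\mu|Z=z]$. Jensen's inequality and the bound $|f_z|\le\kappa$ give
$$\int(\mathbb E_0[f_z\mathcal R_\mu])^2p_0(z)\,dz\le\min\{1,\kappa^2\}\,\mathbb E_0\mathcal R_\mu^2 .$$
Products of the signs over distinct index sets are orthogonal, and $\sum_lb_l^2\le1$. Therefore
$$\mathbb E_0\mathcal R_\mu^2=\mathbb E_0\sum_{|S|\ge2}\prod_{l\in S}b_l^2\le\mathbb E_0\Big(\sum_lb_l^2\Big)^2\le L_0\sum_l\mathbb E_0b_l^4 .$$
We have $\mathbb E_0b_l^4\le C(\Delta^2n\lambda)^2$. This follows from $|b_l|\le\Delta n$ in family (a), and from (16) in family (b). By (12),
$$\mathbb E_0\mathcal R_\mu^2\le C(\Delta^2D\lambda)^2\le C\lambda\Delta^2.$$
The remainder thus contributes at most $C\varepsilon_0^2\lambda\Delta^2$.

*The list term.* This term vanishes in family (a). In family (b), for a function $\varphi(\tau)$, put $\varphi_i(\mu)=\mathbb E_0[\varphi|x_i=\mu]-\mathbb E_0\varphi$. Then
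$$\mathbb E_0[(\Lambda_\mu-1)\varphi]=\frac1N\sum_i\varphi_i(\mu).$$
The variables $\varphi_i(x_i)$ are the projections of $\varphi$ onto mutually orthogonal subspaces of $L^2(P_0)$. Hence $\sum_i\mathbb E_\nu\varphi_i^2\le\mathbb E_0\varphi^2$, and the last display has $L^2(\nu)$ norm at most $\sup|\varphi|/\sqrt N$.

Expand $\Pi_\mu=\sum_Sc_S(\tau)\prod_{j\in S}\mu^{(j)}$ in monomials of the $D$ coordinates $\mu^{(j)}$ of $\mu$. The monomials have absolute value one, and
$$\sum_S\sup|c_S|\le(1+2n\Delta)^{L_0}\le2.$$
Apply the preceding bound to each $\varphi=c_Sf_z$ and use the triangle inequality. The list term has $L^2(\nu)$ norm at most $2\kappa/\sqrt N\le2c/\sqrt K$.

Altogether, $I(\mu;Z)\le C(\varepsilon_0^2\lambda\Delta^2+c^2/K)\le2Cc^2D/K$. A small enough $c$ proves the lemma. ∎

### C.3 Proof of Theorem 5.5

We first treat an algorithm whose mechanisms are $2\varepsilon$-LDP. Draw $\mu$ from the uniform distribution $\nu_0$ on $\{\pm1\}^D$.

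**Step 1: the adversary.** The adversary keeps a record of the past policies, mechanisms and messages, together with the answers to certain questions about $\mu$. Let $\nu$ be the posterior of $\mu$ given this record, and let $\bar\mu$ be its mean. Conditioning also on the server's random seed does not change this posterior.

Before each episode, the adversary repeats the following operation while $\nu$ is not regular. It selects, by a fixed rule, a halfspace
$$E=\{\mu':\langle u,\mu'-\bar\mu\rangle\ge t\}$$
that violates (13). It records whether $\mu\in E$ and updates $\nu$. Since $0<\nu(E)<1$, every answer shrinks the support of $\nu$, so the process terminates.

Let $\nu_k$ be the resulting regular posterior before episode $k$, and let $\bar\mu_k$ be its mean. In family (b), the adversary takes the initial state to be a fresh $\nu_k$-list for $\mu$. In family (a), the record is used only in the analysis.

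**Step 2: the posterior mean stays small.** Consider the potential
$$\Phi(\nu)=4\,\mathrm{KL}(\nu\|\nu_0)-\|\bar\mu\|^2 .$$
Relative entropy to a product measure is at least the sum of the relative entropies of the marginals. Pinsker's inequality in each coordinate therefore gives $\|\bar\mu\|^2\le2\,\mathrm{KL}(\nu\|\nu_0)$. Hence $\Phi(\nu)\ge\|\bar\mu\|^2$. Also $\Phi(\nu_0)=0$.

If an observation $O$ changes the posterior mean from $\bar\mu$ to $\bar\mu'$, the expected change of $\Phi$ is
$$4I(\mu;O)-\mathbb E\|\bar\mu'-\bar\mu\|^2 .$$

Consider a question with $p=\nu(E)$. Its information is the binary entropy of $p$, which is at most $p\log(e/p)$. On the other hand, the violation of (13) gives
$$\mathbb E\|\bar\mu'-\bar\mu\|^2\ge pt^2>4p\log(e/p).$$
So questions do not increase $\mathbb E\Phi$. There are at most $2^D$ of them in total. By Lemma C.2, each message increases $\mathbb E\Phi$ by at most $D/(2K)$. It follows that
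$$\mathbb E\|\bar\mu_k\|^2\le D/2\qquad\text{for all }k\le K.\tag{17}$$

**Step 3: the regret.** Condition on the record before episode $k$. The covariance of $\nu_k$ has trace $D-\|\bar\mu_k\|^2$.

In family (a), the guess is conditionally independent of $\mu$. Hence $\mathbb E\|\mu-\hat\mu\|^2\ge D-\|\bar\mu_k\|^2$.

In family (b), the list consists of $N$ independent draws from $\nu_k$. The position of $\mu$ is uniform and independent of the list and the action. With $\bar x=N^{-1}\sum_ix_i$, we obtain
$$\mathbb E\|\mu-\hat\mu\|^2=\mathbb E\frac1N\sum_i\|x_i-x_a\|^2\ge\mathbb E\frac1N\sum_i\|x_i-\bar x\|^2=\Big(1-\frac1N\Big)\big(D-\|\bar\mu_k\|^2\big).$$

By (17), the unconditional expectation is at least $D/4$ in both families. Put
$$\mathcal B=\frac{KR\Delta D}{\sqrt{L_0}}=cR\,n^{3/2}L_0\sqrt{\frac K{\varepsilon_0^2\lambda}} .$$
Lemma C.1 shows that the total regret always lies in $[0,\mathcal B]$ and has expectation at least $\mathcal B/384$.

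**Step 4: approximate privacy.** We use a standard reduction to pure privacy (compare Bun et al., 2018). Take an $(\varepsilon,\delta)$-LDP mechanism and fix an input $\tau_0$. Clip each density $p(\cdot|\tau)$ between the envelopes $e^{-\varepsilon}p(\cdot|\tau_0)$ and $e^\varepsilon p(\cdot|\tau_0)$.

By Definition 3.2, clipping removes mass at most $\delta$ and adds mass at most $\delta$. A convex combination with the appropriate envelope restores total mass one, at a further $L^1$ cost of at most $\delta$. The new mechanism is $2\varepsilon$-LDP. For each input, it is within total variation distance $2\delta$ of the original.

Modify every mechanism of the given algorithm in this way. Against the original algorithm, use the adversary built for the modified one. On a record that is impossible for the modified algorithm, let it use any list containing $\mu$.

The two interactions can be coupled to agree with probability at least $1-2K\delta\ge0.999$. The expected regret of the original algorithm is therefore at least
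$$\mathcal B/384-\mathcal B/1000\ge\mathcal B/1000.$$
Since this is an average over $\mu$, the same bound holds for some fixed $\mu$.

**Step 5: the rates.** Note that $\varepsilon_0^2(1+\varepsilon)\le2\psi$. In family (a), the choice of $\lambda$ gives
$$\mathcal B\ge cR\max\Big\{n\sqrt{L_0K},\ nL_0\sqrt{K/(2\psi)}\Big\}.$$
In family (b), we have $\varepsilon_0^2\lambda\le C'\psi\log K$ for an absolute constant $C'$, because $K\ge8$ and $c$ is now fixed. Both claims follow from $n\ge d/2$ and $L_0\ge L/5$. ∎

## D Auxiliary Lemmas

**Lemma D.1.** Let $X_1,\dots,X_K$ be an adapted sequence, and let $\mathbb E_k$ condition on the past before $X_k$. Each of the following holds with probability at least $1-e^{-\iota}$, simultaneously for all $n\le K$.

(i) If each $X_k$ is conditionally $s$-sub-Gaussian, then $\sum_{k\le n}X_k\le s\sqrt{2K\iota}$.

(ii) If $\mathbb E_kX_k=0$ and $|X_k|\le1/(2\lambda)$, then $\sum_{k\le n}X_k\le\lambda\sum_{k\le n}X_k^2+\iota/\lambda$.

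(iii) If $X_k\in[0,1]$, then $\sum_{k\le n}\mathbb E_kX_k\le2\sum_{k\le n}X_k+2\iota$.

**Proof.** Apply Ville's maximal inequality to a product of nonnegative factors with conditional mean at most one. For (i), use $e^{tX_k-t^2s^2/2}$ with $t=\sqrt{2\iota/K}/s$. For (ii), use $e^{\lambda X_k-\lambda^2X_k^2}\le1+\lambda X_k$. For (iii), use $e^{\mathbb E_kX_k/2-X_k}$ and the inequality $e^{-x}\le1-x/2$ on $[0,1]$. ∎

**Lemma D.2.** If $X$ is a real square matrix with $\|X\|\le1/2$, then $\log|\det(I+X)|\ge\operatorname{tr}X-\|X\|^2$.

**Proof.** By Schur's inequality, the complex eigenvalues of $X$ satisfy $\sum_j|\lambda_j|^2\le\|X\|^2$. For $|\lambda|\le1/2$, the power series of the logarithm gives $\log|1+\lambda|\ge\operatorname{Re}\lambda-|\lambda|^2$. Sum over the eigenvalues. ∎
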